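# The ω-Condition Number: Optimal Low Rank Updating and Preconditioning via the Arithmetic–Geometric Mean Inequality

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ω-condition number, low rank update, generalized Jacobian, preconditioning

**AMS subject classifications:** 15A12, 65F35, 65F08

## Abstract

The $\omega$-condition number of a positive definite matrix is the arithmetic mean of its eigenvalues divided by their geometric mean. Jung, Torregrosa-Belén and Wolkowicz give an explicit formula for the vector $\gamma$ that minimizes $\omega(A+U\operatorname{Diag}(\gamma)U^T)$. We show that: (i) their theorem is false as printed; (ii) it is true when $U^TA^{-1}U$ is diagonal, where it follows from one factorization and one use of the arithmetic–geometric mean inequality; and (iii) no weaker hypothesis on $U^TA^{-1}U$ suffices. For arbitrary $U$ we characterize the true minimizer. The same inequality gives short proofs, at full strength, of their theorems on rank one updates and on diagonal and incomplete upper triangular preconditioners.

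## 1 Introduction

A nonsmooth Newton method often has some freedom in its choice of generalized Jacobian, and this freedom can be used to improve conditioning. Jung, Torregrosa-Belén and Wolkowicz [5] measure the improvement with

$$
\omega(X)=\frac{\operatorname{tr}(X)/n}{\det(X)^{1/n}},\qquad X\succ0 .
$$

Their central result, the *rank $t$-update theorem* [5, Theorem 3.5], is a closed formula for the $\omega$-optimal weights in a low rank update. The purpose of this note is to derive that formula as simply as possible.

We cannot prove the theorem in its printed generality, because it already fails for $3\times3$ matrices. The proof in [5] uses a determinant identity that needs an orthogonality hypothesis. We prove the theorem under this hypothesis, and then prove that the hypothesis is sharp.

### 1.1 Background and Preliminaries

Dennis and Wolkowicz [2] introduced $\omega$ to study quasi-Newton updates, and Kaporin [6] used the same measure to analyze conjugate gradients. Diagonal and block diagonal $\omega$-optimal scalings are studied further in [3]. Optimal low rank modifications are treated in [4] for the classical condition number, and in [1] for the log determinant divergence.

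The only earlier argument that we know for the rank $t$-update formula is the one in [5]. It finds the feasible set by continuity and convexity, argues that a minimizer exists, and invokes pseudoconvexity of $\omega$. It then computes the gradient, reduces stationarity to a linear system, and inverts that system with the Sherman–Morrison formula. Our proof needs none of these steps. It obtains the formula as the equality case of an inequality, so feasibility, optimality and uniqueness come together.

The tools are classical. Our factorization is a simultaneous diagonalization by congruence. Optimizing $\omega$ with the mean inequality is familiar from Kaporin's work on triangular preconditioners with prescribed sparsity [6]; see also [7]. Theorem 2.2 below is a special case of that theory. We also recall from Kaporin's work the related problem of optimizing a low rank modification over a full symmetric multiplier, in place of a diagonal one. The link between doubly stochastic scaling and minimization in Theorem 2.1 goes back to Marshall and Olkin [8]. We claim no new idea in Section 2. Our contribution is the proof of Theorem 3.1 and the determination of its scope.

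### 1.2 Notation

We write $\mathbb S^n_{++}$ for the real symmetric positive definite matrices of order $n$, and $[k]=\{1,\dots,k\}$. The vector of ones is $e$, the unit vectors are $e_i$, and $\circ$ is the entrywise product. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

*AGM* stands for the arithmetic–geometric mean inequality: if $x_i>0$, $p_i\ge0$ and $\sum_i p_i=1$, then $\sum_i p_ix_i\ge\prod_i x_i^{p_i}$. Equality holds if, and only if, all $x_i$ with $p_i>0$ coincide. The weights are equal unless we say otherwise.

All references to [5] are to the arXiv version of December 24, 2024. We make no claim about later revisions.

### 1.3 Outline and Main Results

Section 2 proves the two preconditioning theorems [5, Theorems 2.2 and 2.7]. Section 3 is independent of it and contains the main result, Theorem 3.1. This is the corrected rank $t$-update theorem, and it includes the rank one theorem [5, Theorem 3.2] with no added hypothesis.

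Example 3.4 refutes the printed statement. Theorem 3.5 treats arbitrary updates, and Corollary 3.6 shows that our hypothesis is sharp. These three results are not used in proving Theorem 3.1. No proof relies on a result from [5].

## 2 Optimal Preconditioning

### 2.1 The $\omega^{-2}$-Optimal Diagonal Preconditioner

The first result concerns the measure $\sqrt{\omega(A^{-2})}$, called $\omega^{-2}$ in [5], applied to the scaled matrix $D^{-1}AD^{-1}$.

**Theorem 2.1** ([5, Theorem 2.2]). *Let $A\in\mathbb S^n_{++}$ and $B=A^{-1}\circ A^{-1}$. Let $\bar d>0$ satisfy $(B\bar d)_i=1/\bar d_i$ for $i\in[n]$. Then $\bar d^TB\bar d=n$. The positive diagonal matrices $D$ that minimize $\omega(DA^{-1}D^2A^{-1}D)$ are exactly the positive multiples of $\operatorname{Diag}(\bar d)^{1/2}$.*

*Proof.* The symmetric nonnegative matrix with entries $P_{ij}=\bar d_iB_{ij}\bar d_j$ has row sums $1$, so $\bar d^TB\bar d=n$. Write $D_{ii}^2=\bar d_iy_i$ and $X=DA^{-1}D^2A^{-1}D$. AGM with weights $P_{ij}/n$ gives

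$$
\frac{\operatorname{tr}X}{n}=\sum_{i,j}\frac{P_{ij}}n\,y_iy_j\ \ge\ \prod_i y_i^{2/n}.
$$

The right side is a positive constant times $\det(X)^{1/n}$. Since every $P_{ii}>0$, equality holds exactly when all $y_i$ coincide. ∎

### 2.2 The Incomplete Upper Triangular Preconditioner

For $k\in[n]$, let $\mathcal D_k$ consist of the upper triangular matrices with positive diagonal whose off-diagonal entries vanish outside the leading $k\times k$ block.

**Theorem 2.2** ([5, Theorem 2.7]). *Let $A\in\mathbb S^n_{++}$, let $A_{1:k,1:k}=R^TR$ be the Cholesky factorization, and set*

$$
S=\operatorname{blkdiag}\big(R,\ A_{k+1,k+1}^{1/2},\dots,A_{nn}^{1/2}\big).
$$

*The minimizers of $\omega(D^TAD)$ over $\mathcal D_k$ are exactly the positive multiples of $S^{-1}$. The diagonal entries of $S^{-1}$ are $\bar d_j=1/S_{jj}$, and its entries in positions $1\le i<j\le k$ satisfy*

$$
\bar\alpha_{ij}=-\frac1{R_{ii}}\Big(\sum_{s=i+1}^{j-1}R_{is}\bar\alpha_{sj}+R_{ij}\bar d_j\Big).
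$$

*Proof.* Each column $x$ of $D\in\mathcal D_k$ is supported in $[k]$ or on a single index, so $x^TAx=\|Sx\|^2$. Since $SD$ is triangular with positive diagonal, AGM gives

$$
\operatorname{tr}(D^TAD)=\|SD\|_F^2\ \ge\ \sum_j(SD)_{jj}^2\ \ge\ n(\det S\,\det D)^{2/n}.
$$

Thus $\omega(D^TAD)\ge(\det(S)^2/\det A)^{1/n}$, with equality exactly when $SD$ is a positive multiple of $I$. This is attained because $S^{-1}\in\mathcal D_k$. The recursion is entry $(i,j)$ of $RR^{-1}=I$. ∎

## 3 Optimal Conditioning for Low Rank Updates

### 3.1 Preliminaries

Throughout this section, $A\in\mathbb S^n_{++}$, $1\le t<n$, and $U=[u_1\ \cdots\ u_t]\in\mathbb R^{n\times t}$ has nonzero columns. The problem is

$$
\min\{\omega(A(\gamma)):\ \gamma\in\mathbb R^t,\ A(\gamma)\succ0\},\qquad A(\gamma)=A+\sum_{i=1}^t\gamma_iu_iu_i^T. \tag{3.1}
$$

Take any square $L$ with $A=LL^T$, and put $w_i=L^{-1}u_i$. The products $w_i^Tw_j=u_i^TA^{-1}u_j$ do not depend on $L$, so the spectral and Cholesky versions in [5] are covered together. Define

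$$
r_i=\frac{\|u_i\|^2}{\|w_i\|^2},\qquad
\mu=\frac{\operatorname{tr}A-\sum_{j=1}^t r_j}{n-t},\qquad
\gamma_i^*=\frac{\mu-r_i}{\|u_i\|^2}. \tag{3.2}
$$

Written out, this is the formula of [5]:

$$
\gamma_i^*=\frac1{(n-t)\|u_i\|^2}\Big(\operatorname{tr}A-(n-t)\frac{\|u_i\|^2}{\|w_i\|^2}-\sum_{j=1}^t\frac{\|u_j\|^2}{\|w_j\|^2}\Big).
$$

The assertion of [5, Theorem 3.5] is that $\gamma^*$ solves (3.1) for all such $A$ and $U$ with $t\ge2$.

### 3.2 The Explicit Formula

**Theorem 3.1** (Rank $t$-update, corrected). *Suppose that $w_1,\dots,w_t$ are pairwise orthogonal, i.e., $U^TA^{-1}U$ is diagonal. Then $A(\gamma)\succ0$ if, and only if, $\gamma_i>-\|w_i\|^{-2}$ for all $i\in[t]$. The unique solution of (3.1) is $\gamma^*$, and the optimal value is $(\mu^{n-t}r_1\cdots r_t/\det A)^{1/n}$.*

*Proof.* Complete the columns $w_i/\|w_i\|$ to an orthogonal matrix $Q$, and let $V=LQ=[v_1\ \cdots\ v_n]$. Then $A=VV^T$, and $u_i=\|w_i\|v_i$ for $i\in[t]$. Hence

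$$
A(\gamma)=V\operatorname{Diag}(s_1,\dots,s_t,1,\dots,1)V^T,\qquad s_i:=1+\gamma_i\|w_i\|^2 .
$$

So $A(\gamma)\succ0$ exactly when all $s_i>0$. Also $\|v_i\|^2=r_i$ for $i\in[t]$, and therefore $(n-t)\mu=\sum_{i>t}\|v_i\|^2>0$.

For feasible $\gamma$, read off the trace and determinant from the factorization, and apply AGM to the $n$ numbers $r_1s_1,\dots,r_ts_t,\mu,\dots,\mu$:

$$
\omega(A(\gamma))
=\frac{\big(r_1s_1+\dots+r_ts_t+(n-t)\mu\big)/n}{(s_1\cdots s_t\det A)^{1/n}}
\ \ge\ \Big(\frac{\mu^{n-t}r_1\cdots r_t}{\det A}\Big)^{1/n}.
$$

As $t<n$, equality holds exactly when every $r_is_i=r_i+\gamma_i\|u_i\|^2$ equals $\mu$, that is, when $\gamma=\gamma^*$. This point is feasible, since it has $s_i=\mu/r_i>0$. ∎

For $t=1$ the orthogonality hypothesis is vacuous, which gives the following.

**Corollary 3.2** ([5, Theorem 3.2 and Corollary 3.3]). *Let $n\ge2$, $u\ne0$ and $w=L^{-1}u$. The unique minimizer of $\omega(A+\gamma uu^T)$ subject to $A+\gamma uu^T\succ0$ is*

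$$
\gamma^*=\frac{\operatorname{tr}(A)\|w\|^2-n\|u\|^2}{(n-1)\|u\|^2\|w\|^2}\ >\ -\|w\|^{-2}.
$$

**Remark 3.3.** In [5], $\gamma^*$ is also written as $K^{-1}b$, where

$$
K=(nI-ee^T)\operatorname{Diag}(\|u_1\|^2,\dots,\|u_t\|^2),\qquad b=\operatorname{tr}(A)e-nr .
$$

This agrees with (3.2). Indeed, $K$ is invertible because $t<n$, and

$$
K\gamma^*=(nI-ee^T)(\mu e-r)=\big((n-t)\mu+e^Tr\big)e-nr=b.
$$

### 3.3 Updates without Orthogonality

The proof in [5] uses $\det A(\gamma)=\det(A)\prod_i(1+\gamma_i\|w_i\|^2)$ for arbitrary $U$. For $t=2$, however,

$$
\frac{\det A(\gamma)}{\det A}=(1+\gamma_1\|w_1\|^2)(1+\gamma_2\|w_2\|^2)-\gamma_1\gamma_2(w_1^Tw_2)^2 .
$$

The missing term affects the conclusion as well as the proof.

**Example 3.4** (Failure of the printed theorem). Let $n=3$ and $t=2$.

(a) *The vector $\gamma^*$ need not be optimal.* Take

$$
A=\begin{bmatrix}2&1&0\\1&2&0\\0&0&2\end{bmatrix},\qquad U=[e_1\ e_2].
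$$

Then $\|w_i\|^2=2/3$, $r_i=3/2$, $\mu=3$ and $\gamma^*=\frac32e$. The matrix $A(\gamma^*)$ has trace $9$ and determinant $45/2$. The matrix $A(e)\succ0$ has trace $8$ and determinant $16$. Thus

$$
\omega(A(e))^3=\frac{32}{27}<\frac65=\omega(A(\gamma^*))^3 .
$$

(b) *The vector $\gamma^*$ need not be feasible.* Take $A=\operatorname{Diag}(4,1,1)$, $u_1=(4,1,0)^T$ and $u_2=(4,-1,0)^T$. Then $r_i=17/5$ and $\mu=-4/5$. By (3.2), one always has $\operatorname{tr}A(\gamma^*)=n\mu$, and here this is negative.

The next theorem has exactly the hypotheses of [5]. It replaces the explicit formula by the correct stationarity equations. Their sufficiency also follows from pseudoconvexity [2], but AGM gives it directly.

**Theorem 3.5** (Arbitrary updates). *Problem (3.1) has a solution, and all solutions give the same matrix $A(\gamma)$. A vector $\gamma$ is a solution if, and only if, $X=A(\gamma)$ is positive definite and*

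$$
u_i^TX^{-1}u_i=\frac{n\|u_i\|^2}{\operatorname{tr}X},\qquad i\in[t]. \tag{3.3}
$$

*Proof.* Choose a unit vector $z$ with $U^Tz=0$. Then $a:=z^TAz=z^TA(\gamma)z$ for every $\gamma$. For feasible $X=A(\gamma)$ with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, we have

$$
\lambda_{\min}\le a\le\lambda_{\max},\qquad
(n\,\omega(X))^n=\frac{(\operatorname{tr}X)^n}{\det X}\ge\frac{\lambda_{\max}}{\lambda_{\min}} .
$$

So $\omega(X)\le\omega(A)$ implies $(a/C)I\preceq X\preceq aCI$, where $C=(n\,\omega(A))^n$. These bounds define a compact subset of the affine space $\{A(\gamma):\gamma\in\mathbb R^t\}$ on which $\omega$ is continuous. Hence a solution exists. At a solution, (3.3) follows from

$$
0=\frac{\partial}{\partial\gamma_i}\log\omega(A(\gamma))=\frac{\|u_i\|^2}{\operatorname{tr}X}-\frac{u_i^TX^{-1}u_i}{n}.
$$

Conversely, let $X=A(\gamma)\succ0$ satisfy (3.3), and let $Y=A(\gamma+\delta)\succ0$. AGM for the eigenvalues of $X^{-1/2}YX^{-1/2}$ gives

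$$
\Big(\frac{\det Y}{\det X}\Big)^{1/n}\le\frac{\operatorname{tr}(X^{-1}Y)}n
=1+\frac{\sum_i\delta_i\|u_i\|^2}{\operatorname{tr}X}=\frac{\operatorname{tr}Y}{\operatorname{tr}X}.
$$

Thus $\omega(X)\le\omega(Y)$. Equality forces $Y=cX$ for a scalar $c$, and then $z^TYz=z^TXz$ gives $c=1$. ∎

By (3.3), the solution in Example 3.4(a) is $\gamma=e$. If $A_{33}$ is changed to $1$, the solution becomes $\frac{\sqrt{13}-3}{2}\,e$. So (3.2) cannot be repaired by another rational function, with rational coefficients, of the entries of $A$ and $U$.

Generalized Jacobians have nonnegative weights. In that range we can say exactly when (3.2) is correct.

**Corollary 3.6** (Sharpness).

1. *Suppose $\gamma^*\ge0$. Then $\gamma^*$ solves (3.1) if, and only if, $\gamma_j^*\,w_i^Tw_j=0$ for all $i\ne j$.*
2. *Let $G$ be any nondiagonal positive semidefinite $t\times t$ matrix with positive diagonal, and let $n>t$. There are $A$ and $U$ with $U^TA^{-1}U=G$ for which $\gamma^*$ does not solve (3.1).*

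*Proof.* 1. The matrix $X=A(\gamma^*)$ is positive definite, with trace $n\mu>0$. Fix $i$ and set

$$
M=A+\gamma_i^*u_iu_i^T\succ0,\qquad E=X-M\succeq0,\qquad x=X^{-1}u_i,\qquad y=\frac{r_i}{\mu}A^{-1}u_i .
$$

From (3.2) we get $u_i^Ty=\|u_i\|^2/\mu$ and $My=u_i$. Therefore

$$
\frac{n\|u_i\|^2}{\operatorname{tr}X}-u_i^TX^{-1}u_i=u_i^Ty-u_i^Tx=(x-y)^TM(x-y)+x^TEx .
$$

This vanishes exactly when $x=y$ and $Ex=0$. Since $Xy=u_i+Ey$, that is equivalent to $Ey=0$. As $E\succeq0$, it is equivalent in turn to

$$
0=y^TEy=\frac{r_i^2}{\mu^2}\sum_{j\ne i}\gamma_j^*(w_i^Tw_j)^2 .
$$

The claim now follows from Theorem 3.5.

2. Choose $U\in\mathbb R^{n\times t}$ with $U^TU=G$, and a unit vector $z$ with $U^Tz=0$. Let $A=I+zz^T$. Then $A^{-1}U=U$, so $U^TA^{-1}U=G$ and every $r_i=1$. Moreover $\mu=1+1/(n-t)$, so every $\gamma_i^*>0$. Since $G$ is not diagonal, part 1 shows that $\gamma^*$ is not optimal. ∎

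## 4 Conclusion

When $U^TA^{-1}U$ is diagonal, the trace of $A(\gamma)$ splits into $t$ adjustable terms and a fixed remainder $(n-t)\mu$. The determinant is proportional to the product of the adjustable terms. By AGM, the best update sets each of them equal to $\mu$, and this is the formula of [5]. For every nondiagonal value of $U^TA^{-1}U$ the formula fails in some instance, and the general optimum is characterized by (3.3). The rank one, diagonal and incomplete triangular theorems of [5] need no orthogonality hypothesis and follow from the same inequality.
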